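# Training a Single Sigmoidal Neuron Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

After reviewing the known hardness results for neural network training, we determine the exact complexity of minimizing the quadratic error of one neuron with the standard (logistic) sigmoid. Šíma proved this problem NP-hard. We show that it is complete for the existential theory of the reals, even if the desired outputs are binary and every input is a binary vector with just two ones. Hence the problem is not in NP unless NP = ∃ℝ. Hardness is proved for two axiomatic classes of activation functions, and completeness also for the hyperbolic tangent, the softsign function and $\xi/\sqrt{1+\xi^2}$. For the standard sigmoid it is moreover ∃ℝ-hard to decide whether optimal weights exist, or to approximate the output of an optimal neuron within a constant. Rational weights that meet a given error bound may require exponentially many bits.

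## 1 The Complexity of Exact Training

The back-propagation algorithm (Rumelhart, Hinton, & Williams, 1986) trains a feedforward network by gradient descent on its quadratic error. The difficulty of this optimization was first explained by NP-hardness. Judd (1990) established it for architectures given as part of the instance, Blum and Rivest (1992) for three threshold units, and Jones (1997) for two sigmoidal hidden units with a linear output. For a *single* sigmoidal neuron, Hush (1999) treated the $L_1$ error. Šíma (2002) then proved that it is NP-hard to decide whether the quadratic error of such a neuron can be brought down to a given bound. This is the theorem that we strengthen.

Much of the later work on single units concerns approximation. For a threshold unit it is NP-hard to find weights noticeably better than guessing, even when almost all patterns can be classified correctly (Feldman, Gopalan, Khot, & Ponnuswami, 2009; Guruswami & Raghavendra, 2009). Diakonikolas, Kane, Manurangsi, and Ren (2022) excluded constant-factor approximate learning of a sigmoidal neuron under an assumption on refuting XOR formulas. The rectified linear unit was studied by Goel, Klivans, Manurangsi, and Reichman (2021) and by Myrisiotis (2027), among others. These results leave open whether exact training of a standard sigmoid unit belongs to NP.

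For larger networks, such questions have been answered in terms of the class ∃ℝ. It consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE (Canny, 1988), and it is widely believed to differ from NP. Abrahamsen, Kleist, and Miltzow (2021) proved training ∃ℝ-complete for specially wired two-layer networks. Bertschinger, Hertrich, Jungeblut, Miltzow, and Weber (2023) did so for fully connected rectifier networks with two outputs. Hankala, Hannula, Kontinen, and Virtema (2023) showed that networks of sigmoid and identity units capture the existential theory of the reals with exponentiation.

These constructions use an unbounded number of neurons, and they encode equations by requiring an exact fit of the data. That method is unavailable for one neuron with a monotone activation function. Fitting a pattern exactly only confines its excitation to an interval, so the weights with zero error form a convex set.

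We prove that least-squares training of one standard sigmoid neuron is nevertheless ∃ℝ-complete. The equations are encoded in the errors of conflicting patterns. Deep in the tail of the sigmoid, a correctly classified pattern adds a small amount to the error, whereas a misclassified pattern falls short of the maximal error by a small amount. We arrange that these amounts sum, to leading order, to a prescribed polynomial.

Several ingredients come from earlier work. Arcs of a graph were encoded as patterns by Roychowdhury, Siu, and Kailath (1995) and by Šíma (2002). Repeated squaring is the standard way of turning equations into a strict inequality (Ouaknine & Worrell, 2014; Schaefer & Štefankovič, 2017). Replicated inputs are used to obtain distinct sparse binary patterns by Myrisiotis (2027). Hiding a hard quartic form at a degenerate critical point goes back to Murty and Kabadi (1987).

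## 2 Sigmoidal Neurons and Their Tails

Fix an *activation function* $\sigma:\mathbb R\to[\alpha,\beta]$ with rational $\alpha<\beta$. A *training set* $T$ is a list of $p$ *patterns* $(\mathbf x_k,d_k)$, where $\mathbf x_k\in\mathbb Q^n$ and $d_k\in[\alpha,\beta]\cap\mathbb Q$. Under weights $\mathbf w=(w_0,\dots,w_n)$, the *excitation* of pattern $k$ and the *quadratic error* are

$$\xi_k=w_0+\sum_{i=1}^n w_ix_{ki},\qquad E_T(\mathbf w)=\sum_{k=1}^p\big(\sigma(\xi_k)-d_k\big)^2 .$$

We study the decision problem of Šíma (2002).

**Minimum Sigmoidal-Unit Error (MSUE)**
*Instance:* A training set $T$ and a rational bound $\varepsilon>0$.
*Question:* Does $E_T(\mathbf w)\le\varepsilon$ hold for some $\mathbf w\in\mathbb R^{n+1}$?

A *normalization* of $\sigma$ is a function $f(\xi)=(\sigma(\ell(\xi))-\alpha)/(\beta-\alpha)$, where $\ell$ is a nonconstant real affine function. Passing from $\sigma$ to $f$ reparametrizes the weights, maps the desired outputs to $[0,1]$, and divides the error by $(\beta-\alpha)^2$. The reductions will therefore be stated for $f$. Consider the following axioms:

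1. $f$ is continuous and nondecreasing.
2. $f(0)=\frac12$, $f'(0)>0$, and $f(\xi)=\kappa e^\xi+O(e^{2\xi})$ as $\xi\to-\infty$, for a rational $\kappa>0$.
3. $f(\xi)=\Psi(-1/\xi)$ for all sufficiently negative $\xi$, where $\Psi$ is a nonzero convergent power series with $\Psi(0)=0$. Moreover, $f$ and its first four derivatives are rational at $-A$ for arbitrarily large rational numbers $A$.

We say that $\sigma$ has an *exponential tail* if some normalization satisfies axioms 1 and 2. The *standard sigmoid* $1/(1+e^{-\xi})$ has one, with $\kappa=1$. So does $\tanh$, which normalizes to the standard sigmoid.

We say that $\sigma$ has a *power tail* if some normalization satisfies axioms 1 and 3. For the *softsign* function $\xi/(1+|\xi|)$, take $\Psi(v)=v/(2+2v)$ and any rational $A>0$. For $\xi/\sqrt{1+\xi^2}$, take $\Psi(v)=(1-(1+v^2)^{-1/2})/2$ and $A=(j^2-1)/(2j)$ with integer $j\geq2$.

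Some condition beyond Šíma's axioms is needed unless NP = ∃ℝ. They admit the saturated-linear function, for which MSUE is in NP. Indeed, after guessing the linear piece that contains each excitation, one is left with a convex quadratic program, which is solvable exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980).

## 3 Minimizing the Training Error Is ∃ℝ-Complete

**Theorem 1** *Under deterministic polynomial-time many-one reductions:*

*(a) If $\sigma$ has an exponential tail, then MSUE is ∃ℝ-hard. This holds even if the patterns are distinct, every input is a binary vector with exactly two ones, and every desired output is $\alpha$ or $\beta$.*

*(b) If $\sigma$ has a power tail, then MSUE is ∃ℝ-hard.*

*(c) For the standard sigmoid, $\tanh$, softsign and $\xi/\sqrt{1+\xi^2}$, MSUE is ∃ℝ-complete.*

The number two in (a) cannot be lowered. For binary inputs with at most one nonzero entry, the excitations of different inputs are independent, and a standard sigmoid unit simply fits each input to the mean of its desired outputs.

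**Proof:** We reduce from the following problem, which is ∃ℝ-complete (Abrahamsen, Adamaszek, & Miltzow, 2022).

**ETR-INV**
*Instance:* A system $\Phi$ of equations $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ in variables $y_1,\dots,y_\nu$.
*Question:* Does $\Phi$ have a solution in $[\frac12,2]^\nu$?

A solution of $\Phi$ always means one in this range. For later use, we also allow $\Phi$ to contain any affine equations with integer coefficients whose absolute values sum to at most 20. Part (a) is proved in Sections 3.1–3.5, part (b) in Section 3.6, and part (c) in Section 3.7.

### 3.1 The Construction of System $S$

For each variable $y$ of $\Phi$, add three variables and the equations

$$yy'=1,\qquad y''y'''=1,\qquad 2(y+y'+y''+y''')=9. \tag{1}$$

Call the enlarged system $S_0$. Its nonnegative solutions satisfy $y''+y'''\ge2$, hence $y+1/y\le\frac52$, that is, $y\in[\frac12,2]$. Conversely, for such $y$ the number $\frac92-y-1/y$ lies in $[2,\frac52]$, so $y$ extends to a solution of (1) in $[\frac12,2]^4$.

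We use a special case of Theorem 1 of Jeronimo, Perrucci, and Tsigaridas (2013). Let a polynomial of degree at most 4 in $d\ge2$ variables have integer coefficients of absolute value at most $C$, where $C\ge6d$. Then its minimum over a box with integer endpoints in $[0,5]$ is either zero or at least $(2^{4-d/2}\,C\,4^d)^{-d8^d}$ in absolute value.

The *residual* of an equation is the absolute difference of its two sides. Apply the bound to the sum of the squared residuals of $S_0$. We can then compute a polynomially bounded integer $N$, at least the size of $\Phi$, with the following property, which all larger integers share:

(∗) If all residuals of $S_0$ are at most $2^{-2^N}$ at some point of such a box, then $S_0$ has a solution in that box.

Now add variables $g_0,\dots,g_N$, $\bar g_0,\dots,\bar g_N$ and $g$, with equations

$$64g_0=y_1,\quad g_j=g_{j-1}^2\ \ (1\le j\le N),\quad g_j+\bar g_j=1\ \ (0\le j\le N),\quad 1000g=g_N. \tag{2}$$

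List all the variables as $z_1,\dots,z_m$, with $z_1=y_1$ and $z_m=g$, and homogenize by a variable $z_0$. The resulting system $S$ consists of linear equations $L(z)=0$ and *product equations* $z_iz_l=z_jz_k$.

For a vector $z$ with positive coordinates, write $Z=\max_i z_i$. Call $z$ an *$r$-solution* if its linear residuals are at most $r$ and its product residuals are at most $rZ$. In that case $z/z_0$ is an $(r/z_0)$-solution.

**Lemma 2**

*(i) Every solution of $\Phi$ extends to an exact solution of $S$ with $z_0=1$, $0<z_i\le2$ for all $i$, and $z_m=(y_1/64)^{2^N}/1000$.*

*(ii) Every $r$-solution satisfies $Z\le5z_0+r$ and $1000z_m\le z_0+2r$.*

*(iii) Let $z$ be a $13z_m$-solution with $z_0=1$. Then $z_m$ is its smallest coordinate, and $z_m$ and all residuals are at most $g_0^{2^N}\le2^{-2^N}$. Furthermore, $\Phi$ has a solution, and it has one with $y_1\ge1$ if $z_1\ge1$.*

**Proof:** Part (i) follows from the construction. Part (ii) follows from positivity and the linear equations in (1) and (2).

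For (iii), part (ii) gives $z_m\le1/974$ and $Z\le6$. Thus all residuals are at most $\Delta=78z_m<\frac18$. By (1) the variables of $S_0$ are at most 5, and hence $g_0<\frac18$. Induction gives $g_j\le g_0^{2^j}+2\Delta$, because

$$g_{j+1}\le g_j^2+\Delta\le g_0^{2^{j+1}}+\Delta\big(4g_0^{2^j}+4\Delta+1\big)\le g_0^{2^{j+1}}+2\Delta .$$

Therefore $1000z_m\le g_N+13z_m\le g_0^{2^N}+169z_m$, and so $\Delta\le g_0^{2^N}$. The claims about $\Phi$ now follow from (∗), applied to $[0,5]^{4\nu}$ or to $[1,5]\times[0,5]^{4\nu-1}$.

It remains to compare the coordinates with $z_m$. By (1), the variables of $S_0$ are at least $(1-\Delta)/5$. Since $g_j\le\frac38$, we have $\bar g_j\ge\frac12$. Finally, $g_N\ge987z_m\ge2\Delta$, and $g_j\ge2\Delta$ implies $g_{j-1}\ge\sqrt\Delta\ge2\Delta$. All these lower bounds exceed $z_m$. □

### 3.2 The Construction of Graph $G$

We represent $S$ by a directed multigraph $G$ whose arcs are called *positive* or *negative*. A *potential* $\pi$ assigns a real number to each vertex. The *value* of a pair of vertices is $[u,v]=e^{\pi_u-\pi_v}$, so that $[u,v][v,u']=[u,u']$. Define

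$$H(\pi)=\sum_{(u,v)\text{ positive}}[u,v]^2\;-\;2\sum_{(u,v)\text{ negative}}[u,v].$$

There are two building blocks. A *triangle* $(u,v,u')$ consists of positive arcs $(u,v)$, $(v,u')$ and a negative arc $(u,u')$. It contributes to $H$ the square of its *imbalance* $[u,v]-[v,u']$. A *bridge* from $u$ to $u'$ consists of a new vertex $v$ and positive arcs $(u,v)$, $(v,u')$. It contributes $2[u,u']$ plus the square of its imbalance, defined in the same way.

Let $Q(z)=\sum_L L(z)^2-z_m^2$, where $L$ runs over the linear equations of $S$. Let $(Q_{ij})$ be the symmetric integer matrix of this form, and put $B=\sum_{i,j}|Q_{ij}|$. This number is polynomially bounded, and $B\geq Q_{mm}\ge8$.

Start with vertices $o$, $\top$ and $i^-,i^+$ for $0\le i\le m$, and add:

1. $B$ triangles $(i^-,o,i^+)$ for each $i$;
2. for each ordered pair $(i,j)$, $Q_{ij}$ bridges from $i^-$ to $j^+$ if $Q_{ij}>0$, and $|Q_{ij}|$ negative arcs $(i^-,j^+)$ if $Q_{ij}<0$;
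3. for each product equation $z_iz_l=z_jz_k$, a new vertex $v$ and triangles $(i^-,v,j^+)$ and $(k^-,v,l^+)$;
4. the triangle $(o,0^+,\top)$.

Given a potential, let $Y$ be the largest value of a positive arc, and put

$$a_i=[i^-,o],\quad b_i=[o,i^+],\quad c=[0^+,\top],\quad z_i=\frac{a_i+b_i}2,\quad \delta_i=\frac{a_i-b_i}2 .$$

**Lemma 3** *For every potential, $H(\pi)=s^2-2z_m^2$ with a number $s\ge0$ such that $z$ is a $9s$-solution and*

$$|\delta_i|\le s/4,\qquad |c-b_0|\le s,\qquad Z\le Y\le2Z+s .$$

*Negative arcs have value at most $Y^2$. Conversely, every exact positive solution of $S$ arises from a potential with $s=0$.*

**Proof:** Item 1 contributes $4B\|\delta\|^2$. Apart from imbalances, item 2 contributes $2\sum Q_{ij}a_ib_j=2Q(z)-2Q(\delta)$. Hence

$$H+2z_m^2=2\sum_LL(z)^2+\big(4B\|\delta\|^2-2Q(\delta)\big)+\sum_{\text{items 2–4}}(\text{imbalance})^2 . \tag{3}$$

The middle term is at least $2B\|\delta\|^2\ge16\|\delta\|^2$. Thus (3) is nonnegative, and we denote it by $s^2$. Then $|\delta_i|\le s/4$, and each $L(z)$ and each imbalance in (3) is at most $s$ in absolute value.

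Note that $a_i,b_i\le2Z$ and $|\delta_i|\le Z$. For a product equation with vertex $v$, let $t=[o,v]$. The vectors $(a_it,a_kt)$ and $(b_j/t,b_l/t)$ are at distance at most $s$, since their difference consists of two imbalances. The product of their lengths is at most $8Z^2$, so the shorter one has length at most $3Z$. Their determinant therefore satisfies $|a_ib_l-a_kb_j|\le3sZ$. Also $|a_ib_l-z_iz_l|\le3sZ$ and $|a_kb_j-z_kz_j|\le3sZ$. Hence $z$ is a $9s$-solution.

In a bridge or triangle of items 2 and 3, the two positive arcs have values with product at most $4Z^2$ and difference at most $s$. Both values are thus at most $2Z+s$, and so is $c$. The bound $Z\le Y$ is clear. A negative arc has value $a_ib_j$ or $b_0c$, which is at most $Y^2$.

For the converse, take $a_i=b_i=z_i$ and $c=z_0$. Give each bridge vertex the mean potential of its neighbors, and take $t^2=z_j/z_i=z_l/z_k$ in item 3. □

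### 3.3 From the Graph to the MSUE Instance

Let $f$ satisfy axioms 1 and 2, and write $\langle\xi\rangle=\min(|\xi|,1)$. The constants implicit in $O$, $\Omega$ and $\Theta$ depend only on $f$. The axioms give a constant $c_0>0$ such that, for all real $\xi$,

$$f(\xi)=\Theta\big(\min(e^\xi,1)\big),\qquad \big|f(\xi)-\tfrac12\big|\ge c_0\langle\xi\rangle . \tag{4}$$

We first make a list of *terms* $(u,v,d)$ with $d\in\{0,1\}$. The value of such a term is $[u,v]$. Write $\kappa=\kappa_1/\kappa_2$ with positive integers $\kappa_1,\kappa_2$.

- The *main terms* are $\kappa_2$ copies of $(u,v,0)$ for each positive arc and $\kappa_1$ copies of $(u,v,1)$ for each negative arc. Let $P$ be their number, and let $R\le P$ count those with $d=1$.
- The *guards* are $M=C_0P^7$ copies of $(u,v,0)$ for each negative arc. Here $C_0$ is a sufficiently large integer constant, chosen after all the implicit constants.
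- The *ballast* consists of $M$ copies each of $(0^-,h,0)$ and $(h,\top,0)$, where $h$ is a new vertex.

The guards will keep all terms in the tail of $f$, and the ballast will outweigh the higher-order corrections. For a potential $\pi$ and real perturbations $\eta_t$, define

$$E^*(\pi,\eta)=\sum_{\text{terms }t=(u,v,d)}\big(f(\pi_u-\pi_v+\eta_t)-d\big)^2 .$$

Let $V$ be the set of all vertices, including $h$. Take a polynomially bounded integer $D\ge6M/c_0^2$ that is at least the number of terms. The neuron has inputs $v_1,\dots,v_D,\bar v_1,\dots,\bar v_D$ for each $v\in V$. With $\mathbf e(\cdot)$ denoting unit vectors, $T$ contains:

- the *tie* consisting of $(\mathbf e(v_j)+\mathbf e(\bar v_k),0)$ and $(\mathbf e(v_j)+\mathbf e(\bar v_k),1)$, for all $v,j,k$;
- the pattern $(\mathbf e(u_t)+\mathbf e(\bar v_t),d)$ for each $t$, where $(u,v,d)$ is the $t$-th term.

Put $\varepsilon=R+|V|D^2/2$. This instance is computable in polynomial time and has the form required in Theorem 1(a).

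Given $\mathbf w$, define the *level* of input $v_j$ as $w_{v_j}+w_0/2$, and that of $\bar v_j$ as $-w_{\bar v_j}-w_0/2$. Every excitation is a difference of two levels. A tie with excitation $\xi$ costs

$$\tfrac12+2\big(f(\xi)-\tfrac12\big)^2\ge\tfrac12+2c_0^2\langle\xi\rangle^2 .$$

In particular, giving all inputs of each vertex $v$ the level $\pi_v$ yields

$$E_T(\mathbf w)-\varepsilon=E^*(\pi,0)-R. \tag{5}$$

For arbitrary $\mathbf w$, let $\pi_v$ be the level of $v_1$. Let $\rho/2$ be the largest difference between the levels of two inputs of the same vertex. The ties of that vertex form a complete bipartite graph, in which these two inputs are joined by $D$ edge-disjoint paths of length at most 3. Since $\langle\cdot\rangle$ is subadditive, the sum of $\langle\xi\rangle^2$ along each path is at least $\langle\rho/2\rangle^2/3\ge\langle\rho\rangle^2/12$. Consequently,

$$E_T(\mathbf w)-\varepsilon\ge E^*(\pi,\eta)+M\langle\rho\rangle^2-R\qquad\text{with all }|\eta_t|\le\rho . \tag{6}$$

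Both directions of the verification use one expansion. By axiom 2, $f(\ln x+\eta)=\kappa x\,(1+O(\rho+x))$ for $0<x\le1$ and $|\eta|\le\rho\le1$. So a term of value $x$ costs $\kappa^2x^2+O(x^2(\rho+x))$ if $d=0$, and $1-2\kappa x+O(x(\rho+x))$ if $d=1$. Put $\gamma=\kappa_2\kappa^2=\kappa_1\kappa$. When $Y,\rho\le1$, Lemma 3 shows that the main terms cost

$$R+\gamma\,(s^2-2z_m^2)+O\big(PY^2(\rho+Y)\big). \tag{7}$$

### 3.4 A Solution of $\Phi$ Yields a Small Error

Suppose that $\Phi$ has a solution, and let $\hat z$ be its extension from Lemma 2(i). For $0<\tau\le\frac14$, Lemma 3 provides a potential with $z=\tau\hat z$, $s=0$ and $Y\le4\tau$. Give $h$ the mean potential of $0^-$ and $\top$.

The ballast terms have value $\tau^{3/2}$ and cost $O(M\tau^3)$ in total. The guards cost $O(PM\tau^4)$. By (5) and (7),

$$E_T(\mathbf w)\le\varepsilon-2\gamma\tau^2\hat z_m^2+O(PM\tau^3).$$

Taking $\tau$ to be a small constant multiple of $\hat z_m^2/(PM)$, we obtain

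$$E_T(\mathbf w)\le\varepsilon-\Omega\big(\hat z_m^6/(PM)^2\big)<\varepsilon . \tag{8}$$

### 3.5 A Small Error Yields a Solution of $\Phi$

Suppose that $E_T(\mathbf w)\le\varepsilon$. By (6), $E^*(\pi,\eta)+M\langle\rho\rangle^2\le R\le P$. In particular, $\rho\le P^{-3}$.

#### 3.5.1 All Terms Lie in the Tail

By (4), the guards of a negative arc of value $x$ cost $\Omega(M\langle x\rangle^2)$. Hence $x=O(C_0^{-1/2}P^{-3})$. Each of the $R$ terms with $d=1$ then costs at least $1-O(C_0^{-1/2}P^{-3})$. This leaves only $O(C_0^{-1/2}P^{-2})$ for all terms with $d=0$ together.

Using (4) again, every term with $d=0$ has value $O(C_0^{-1/4}/P)$, which is less than 1. In particular,

$$PY=O(C_0^{-1/4}). \tag{9}$$

Thus (7) applies. For any constant $C$,

$$CPY^2\rho\le M\rho^2+\frac{C^2P^2Y^4}{4M}=M\rho^2+O(PY^3).$$

Write $E_{\rm b}\geq0$ for the cost of the ballast. Dropping the guards, we get from (6) and (7)

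$$0\ge E_T(\mathbf w)-\varepsilon\ge\gamma\,(s^2-2z_m^2)-O(PY^3)+E_{\rm b}. \tag{10}$$

#### 3.5.2 The Ballast Outweighs the Remainder

For large $C_0$, (9) and (10) give $s^2\le2z_m^2+(Y/1000)^2$. Lemma 2(ii) with $r=9s$ and Lemma 3 give $1000z_m\le z_0+18s$ and $Y\le10z_0+19s$. Therefore

$$1000s\le2000z_m+Y\le12z_0+55s .$$

It follows that $s\le z_0/70$ and $Y\le11z_0$.

Each of $a_0,b_0,c$ is at least $z_0-2s$, so

$$[0^-,h]\,[h,\top]=a_0b_0c\ge z_0^3/2 .$$

One of the two factors on the left is thus at least $(z_0^3/2)^{1/2}$, and (4) gives $E_{\rm b}=\Omega(Mz_0^3)$. On the other hand, $PY^3=O(Pz_0^3)$. For large $C_0$, inequality (10) now yields

$$0\le\varepsilon-E_T(\mathbf w)\le\gamma\,\big(2z_m^2-s^2-z_0^3\big). \tag{11}$$

Hence $9s\le9\sqrt2\,z_m\le13z_m$, and $z$ is a $13z_m$-solution. By Lemma 2(iii), applied to $z/z_0$, the system $\Phi$ is solvable. This proves part (a).

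### 3.6 Activation Functions with a Power Tail

Now let $f$ satisfy axioms 1 and 3, which imply that $f>0$ everywhere. This section uses only Section 3.1, and its other notation is local.

#### 3.6.1 A Quartic Form

Set $z_0=1$, introduce variables $v_1,\dots,v_m$, and consider

$$\Pi=10^4\Big(\sum_{\text{equations of }S}(\text{residual})^2+\sum_{i=1}^m(z_i-v_i^2)^2\Big)-z_m^2 .$$

If $\Phi$ is solvable, then $\Pi$ takes a negative value by Lemma 2(i).

Conversely, let $\Pi<0$ and $\eta=|z_m|/100$. All residuals are below $\eta$, and $z_i>-\eta$ for all $i$, which forces $z_m>0$. Add $\eta$ to each of $z_1,\dots,z_m$. The new vector is positive and has $Z\ge\max(1,\eta)$. Its linear residuals are at most $1002\eta$. Each product changes by at most $3\eta Z$, so its product residuals are at most $7\eta Z$. It is therefore a $13z_m$-solution, and $\Phi$ is solvable by Lemma 2(iii).

The homogenization $\bar\Pi$ is a quartic form that takes a negative value iff $\Pi$ does. Its integer coefficients are polynomially bounded. Using the identity

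$$192\,x_1x_2x_3x_4=\sum_{s_2,s_3,s_4=\pm1}s_2s_3s_4\,(x_1+s_2x_2+s_3x_3+s_4x_4)^4,$$

we can write $192\,\bar\Pi=\sum_{j=1}^J\pm\ell_j^4$ with polynomially many integer linear forms $\ell_j$.

#### 3.6.2 Signed Fourth Powers

A *gadget* $G(t,c)$ is a sum of functions $C\,\big(f(-A(1-c-\vartheta t))-d\big)^2$, minus a positive rational constant. Here $A$ is a fixed rational number, and each summand has its own rational $C>0$, $\vartheta$ and $d\in[0,1]$.

**Lemma 4** *There are constants $A$, $r_0>0$, $c_1>0$ and a positive integer $C_1$ with the following property. For every sufficiently large integer $K$, one can compute in time polynomial in $K$ gadgets $G_+$ and $G_-$ such that*

*(i) $G_\pm(t,c)\ge\pm t^4/K$ for $|t|\le r_0$ and all $c$;*

*(ii) $G_\pm(t,c)\ge c_1$ for $|t|>r_0$ and all $c$;*

*(iii) $\inf_cG_\pm(t,c)\le\pm t^4/K+O(t^6)$ as $t\to0$.*

*Each gadget has seven summands, whose coefficients $C$ become integers of size $O(K^2)$ when multiplied by $C_1K$.*

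**Proof:** Let $a\geq1$ be the order of vanishing of $\Psi$ at 0. For $A$ as in axiom 3, put $f_A=f(-A)$ and $F(t)=f(-A(1-t))/f_A$. As $A\to\infty$, we have $f_A\to0$. Also $F$, continued analytically by means of $\Psi$, tends to $(1-t)^{-a}$ uniformly on compact subsets of the complex disc $|t|<1$.

The functions $\phi_0=F^2$ and $\phi_1=-F+f_AF^2/2$ are the squared errors for desired outputs 0 and 1, up to positive rational factors and rational constants. For an integer $q$, define

$$U(t,c)=\sum_\pm\Big(\phi_0(c\pm t)+\mu\,\phi_1(c\pm t/q)+\lambda\,\phi_0(c\pm t/q^2)\Big)-U_0,$$

where the constant $U_0$ makes $U(0,0)=0$. Given $\zeta\ge0$, determine $\lambda$ and $\mu$ by the two linear equations expressing

$$U(t,0)=2\zeta t^4+O(t^6). \tag{12}$$

*The choice of $q$.* First take $\zeta=0$ and the limit $A=\infty$. Let $k_j$ and $h_j$ be the coefficients of $t^{2j}$ in $\sum_\pm(1\pm t)^{-2a}$ and $\sum_\pm(1\pm t)^{-a}$, so that $0<h_j\le k_j$. With $\mu=q^4\mu'$ and $\lambda=q^6\lambda'$, condition (12) reads

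$$k_1/q^2-\mu'h_1+\lambda'k_1=0,\qquad k_2-\mu'h_2+\lambda'k_2/q^2=0 .$$

For large $q$ this system is nonsingular, and $\mu',\lambda'$ tend to positive limits. Fix $q$ so that $\mu',\lambda'>0$ and $\mu'<q^2$. For every $j\ge3$, the coefficient of $t^{2j}$ in $U(t,0)$ is then at least $k_j(1-\mu'/q^2)>0$.

The coefficient of $t^2$ in $U(t,c)$ vanishes at $c=0$. It is therefore a positive multiple of $(1-c)^{-2a-2}-(1-c)^{-a-2}$, and so the coefficient of $t^2c$ is positive.

*The choice of $A$.* Keep $\zeta=0$. For large finite $A$, the equations (12) remain nonsingular, and $\lambda,\mu$ are close to their limits. Monotonicity of $F$ gives, for all real $t$,

$$U(t,0)\ge F(|t|)^2-2\mu F(|t|)-2\lambda-2 .$$

Choose $t_1<1$ so close to 1 that this is at least 1 for all $|t|\ge t_1$ and all large $A$. On $|t|\le t_1$, the function $U(t,0)/t^6$ converges uniformly to a positive function, by the convergence on a slightly larger complex disc. We can therefore fix $A$ so that $U(t,0)=\Omega(\min(t^6,1))$, the coefficient of $t^2c$ is positive, $F'(0)>0$ and $f_A<\frac12$.

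*The gadgets.* Now let $\zeta=1/K$. The numbers $\lambda,\mu$ are affine functions of $\zeta$ with rational coefficients, and they are positive for large $K$. Put $W=U-2\theta(F(c)-1)$, with $\theta$ chosen so that $\partial W/\partial c=0$ at the origin. Since $W$ is even in $t$, near the origin

$$W=2\zeta t^4+b\,t^2c+b'c^2+b''t^6+O\big(t^8+t^4|c|+t^2c^2+|c|^3\big),$$

uniformly in $K$. Here $\theta,b,b'$ are affine in $\zeta$ with rational coefficients, and $b,b''$ tend to positive limits as $K\to\infty$. Define

$$\Lambda=\frac{b^2K}{4(2\mp1)},\qquad \Lambda'=\frac{\Lambda-b'}{F'(0)^2},\qquad G_\pm=W+\Lambda'\,(F(c)-1)^2 .$$

Both $\Lambda$ and $\Lambda'$ are $\Theta(K)$. Up to a constant, the two terms added to $U$ form one summand, with $\vartheta=0$ and $d=f_A(1+\theta/\Lambda')\in(0,1)$. As $G_\pm(0,0)=0$, the subtracted constant is positive and rational, so $G_\pm$ is a gadget. Each of its coefficients, multiplied by $K$, is a fixed rational polynomial in $K$ of degree at most 2. This provides $C_1$.

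*The estimates.* Put $x=c+bt^2/(2\Lambda)$. Completing the square gives

$$G_\pm=\pm\zeta t^4+\Lambda x^2+b''t^6+O\big(t^8+t^4|c|+t^2c^2+\Lambda|c|^3\big).$$

We have $|c|\le|x|+O(t^2/\Lambda)$ and $t^4|x|\le t^8+x^2$. For $|t|,|c|\le r_0$, the remainder is thus $O\big((r_0+1/\Lambda)(\Lambda x^2+t^6)\big)$. For a small fixed $r_0\le1$ and large $K$, this proves (i) when $|c|\le r_0$. Taking $x=0$ proves (iii).

For $|t|>r_0$ and large $K$, we have $W(t,0)=U(t,0)\ge2c_1$ with a constant $0<c_1\le1$. The function $F$ is bounded and uniformly continuous, and so is $W$, uniformly in $K$. Hence there is a constant $0<r_1\le r_0$ such that (ii) holds when $|c|\le r_1$.

Finally, for $|c|>r_1$, monotonicity and $F'(0)>0$ give $\Lambda'(F(c)-1)^2=\Omega(K)$. Then $G_\pm\ge1$ for large $K$, which completes (i) and (ii). □

#### 3.6.3 The Training Set

Take a sufficiently large, polynomially bounded $K>Jr_0^4/c_1$. The variables of $\bar\Pi$ become weights of the neuron. Each $j=1,\dots,J$ receives one more weight $w_{(j)}$, and we define $c^{(j)}$ by $w_0+w_{(j)}=-A(1-c^{(j)})$.

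Use for $j$ the gadget with the sign of $\ell_j^4$ in $192\,\bar\Pi$. Each summand of $G_\pm(\ell_j,c^{(j)})$ is $C$ times the error of a rational pattern with excitation $w_0+w_{(j)}+A\vartheta\ell_j$. Include $C_1KC$ copies of this pattern. Add one last pattern with desired output 0, whose only nonzero input is a new one. Its error $E_0$ is positive, and it can be made arbitrarily small without affecting the other patterns. For a computable rational $\varepsilon>0$,

$$E_T(\mathbf w)=\varepsilon+C_1K\sum_{j=1}^JG_\pm\big(\ell_j,c^{(j)}\big)+E_0 .$$

If $\bar\Pi$ takes a negative value, scale such a point towards the origin. By (iii), the sum becomes negative for suitable $c^{(j)}$, and $E_T<\varepsilon$ can be achieved.

Suppose instead that $\bar\Pi\ge0$ everywhere. If all $|\ell_j|\le r_0$, the sum is at least $192\,\bar\Pi/K\ge0$ by (i). Otherwise it is at least $c_1-Jr_0^4/K>0$ by (i) and (ii). In both cases $E_T>\varepsilon$. This proves part (b).

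### 3.7 Membership in ∃ℝ

The graphs of softsign and of $\xi/\sqrt{1+\xi^2}$ are semialgebraic over $\mathbb Q$, so for them membership is immediate.

For the standard sigmoid we exponentiate the weights, as in Bartlett and Williamson (1996). Let $q$ be a common denominator of all inputs, and put $\omega_0=e^{w_0}$ and $\omega_i=e^{w_i/q}$. The instance is solvable iff there are real numbers $\omega_i>0$, $t_k$ and $o_k$ such that

$$t_k=\omega_0\prod_{i=1}^n\omega_i^{\,qx_{ki}},\qquad o_k(1+t_k)=t_k,\qquad\sum_{k=1}^p(o_k-d_k)^2\le\varepsilon .$$

The integer exponents have polynomially many bits. Auxiliary variables for inverses and repeated squares turn this into a polynomial-size system of bounded degree. The case of $\tanh$ follows by normalization. Together with (a) and (b), this proves (c) and completes the proof of Theorem 1. □

### 3.8 The Optimal Weights

The reduction for part (a) also limits what can be computed about the trained neuron, even approximately.

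**Corollary 5** *Consider the standard sigmoid and training sets as in Theorem 1(a).*

*(a) It is ∃ℝ-hard to decide whether $E_T$ attains its infimum.*

*(b) Let $T$ and a test input be given. Suppose it is promised that optimal weights exist, and that on the test input either all optimal neurons output more than $0.6$ or all output less than $0.4$. Deciding which case holds is both ∃ℝ-hard and co-∃ℝ-hard.*

*(c) There are MSUE instances with arbitrarily large $p$ that have rational solutions, all of which require $2^{p^{\Omega(1)}}$ bits.*

**Proof:** (a) Give the vertices $i^-$ potential 0, the vertices $i^+$ potential $2\theta$, the vertex $\top$ potential $3\theta$, and all other vertices potential $\theta$. As $\theta\to\infty$, the values of all terms tend to zero, so $E_T\to\varepsilon$ by (5). If $\Phi$ is unsolvable, then $E_T>\varepsilon$ everywhere, and the infimum is not attained.

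If $\Phi$ is solvable, then by (8) the set where $E_T\le\varepsilon'$ is nonempty for some $\varepsilon'<\varepsilon$. On this set, (11) bounds $z_m$ away from zero. By Lemmas 2(iii) and 3 and the bounds on $s$ in Section 3.5.2, all of $a_i,b_i,c$ lie in $[z_m/2,1]$. Thus the potentials of $o,\top,i^\pm$ have bounded differences. Every other potential lies between two of these, because terms with $d=0$ have value less than 1. As $\rho\le1$, all excitations are bounded. The excitation vectors form a linear subspace of $\mathbb R^p$, so the minimum is attained by compactness.

(b) Given an ETR-INV instance $\Phi_0$ in variables $y_3,y_4,\dots$, add the equations $y_1y_2=1$ and $2y_1+2y_2=5$, which force $y_1\in\{\frac12,2\}$. Replace each original equation $y_i+y_j=y_k$ by $3(y_i+y_j-y_k)+2y_1=4$. The resulting system $\Phi$ always has the solution with $y_1=\frac12$, $y_2=2$ and all other variables equal to 1. It has a solution with $y_1=2$ iff $\Phi_0$ is solvable. By the proof of (a), its training set has optimal weights.

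Take any optimal $\mathbf w$ and the test input $\mathbf e(u_1)+\mathbf e(\bar v_1)$, where $u=1^-$ and $v=0^-$. Let $\tilde z=z/z_0$, and let $o(1)$ refer to $N\to\infty$. The test excitation is within $\rho=o(1)$ of $\ln(a_1/a_0)$. By (11) and Lemmas 2(iii) and 3,

$$\ln(a_1/a_0)=\ln\tilde z_1+O\big(2^{-2^N}\big). \tag{13}$$

If $\Phi_0$ is unsolvable, Lemma 2(iii) gives $\tilde z_1<1$. The two added equations have residuals $o(1)$, so $\tilde z_1=\frac12+o(1)$.

If $\Phi_0$ is solvable, then (8) holds with $\hat z_m=32^{-2^N}/1000$. On the other hand, (11) implies $z_0\le2\tilde z_m^2$, and hence $\varepsilon-E_T(\mathbf w)\le8\gamma\tilde z_m^6$. Optimality and Lemma 2(iii) give

$$\Big(\frac{\tilde z_1+o(1)}{64}\Big)^{2^N}\ge\tilde z_m=\Omega\big(32^{-2^N}(PM)^{-1/3}\big).$$

Since $PM=N^{O(1)}$, we obtain $\tilde z_1\ge2-o(1)$.

For large $N$, the test excitation is thus below $-\frac12$ in the first case and above $\frac12$ in the second. The outputs are below $0.4$ and above $0.6$, respectively. Exchanging $u$ and $v$ exchanges the two cases.

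(c) Let $\Phi$ be the single equation $y_1=2$, and let $N$ grow, so that $p=N^{O(1)}$. Rational solutions exist by (8) and continuity. By (13), in every solution the difference $\ln(a_1/a_0)$ of two weights is within $O(2^{-2^N})$ of $\ln2$. A fraction with denominator $q$ differs from $\ln2$ by $\Omega(q^{-4})$ (Marcovecchio, 2009). If these two weights are rational, one of them therefore has $\Omega(2^N)$ bits. □

## 4 Conclusions

Least-squares training of one standard sigmoid neuron is polynomial-time equivalent to deciding arbitrary systems of real polynomial equations and inequalities. This raises Šíma's NP-hardness bound to ∃ℝ-hardness and matches it with an upper bound. Unless NP = ∃ℝ, the standard sigmoid is strictly harder to train than the saturated-linear function, and exact training has no polynomial-time reduction to satisfiability or integer linear programming.

The error gaps in our reductions can be doubly exponentially small. The results therefore concern exact error bounds and the optimal weights, and they give no new bound on approximating the value of the error. Our axioms also do not cover the error function or the arctangent, for which we leave the exact complexity open.
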